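# Minimax evaluation of the AUC gained from a linearly coded biomarker by pooling specimens on partial risk-scores

Claude

*Autonomous unpublished manuscript*

## Summary

When a risk model contains an expensive biomarker, its Area Under the Curve (AUC) is usually evaluated by assaying a subsample of a cohort. We ask what $n$ assays can achieve if each may be run on any mixture of stored specimens, chosen adaptively. Suppose that the biomarker enters a pre-specified risk-score linearly with coefficient $\tau\le1$, that an assay reads the concentration of a mixture with normal error of standard deviation $\sigma\le1$, and that the smaller of the case and control groups has $N\ge n$ members. Under smoothness and moment conditions, the minimax mean squared error for the gain in AUC is of order $\tau^2/n$ for subsampling and of order $\tau^2/N+\tau^2(\sigma^2+\tau^2)/n$ for pooling. The second rate is attained by a subsample and two pools whose volumes depend only on partial risk-scores. For error-free assays, weak biomarkers and sufficiently large cohorts, we find the sharp asymptotic constants for single-batch and for adaptive designs. In that regime one final assay delivers the whole benefit of adaptivity. We also prove a local lower bound for all adaptive designs, near any law under which the cases have a density bounded below on a rectangle. It shows that the improvement in order depends on the linear coding of the biomarker.

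## 1. Introduction

A new biomarker seldom adds much to the AUC of an established risk model. A validation study must therefore measure a small increment, usually with a limited number of assays. The standard solution is a two-phase design, in which the biomarker is measured on a subsample of a cohort.

Inverse probability weighted estimators of accuracy in such studies were developed by Huang (2016) and Zheng *and others* (2017), among others. Pal Choudhury *and others* (2017) improved their precision by using the partial risk-score, the part of the score that is known for the whole cohort. Zhang *and others* (2026) recently combined risk-matched sampling with calibrated weights. All these methods are subject to the efficiency bound for subsampled data (Robins *and others*, 1994), and the remaining error can be large. In the lung cancer application of Pal Choudhury *and others* (2017), 929 assayed subjects gave age-specific AUCs with standard errors of 0.023–0.028. The biomarkers moved those AUCs by between $-0.011$ and $0.024$.

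An assay can also be spent on a mixture of specimens. Pooling has been used to estimate odds ratios (Weinberg and Umbach, 1999) and the AUC of a single marker (Faraggi *and others*, 2003; Mumford *and others*, 2006). Schisterman *and others* (2010, 2011) studied hybrids of pooled and individual assays, including a design with one large pool, in parametric models. This literature compares particular designs. To our knowledge, the best accuracy attainable for the AUC of a risk model over all uses of $n$ assays has not been determined.

We determine it for a linearly coded biomarker in a smooth non-parametric model. To first order in $\tau$, the gain in AUC is a linear function of the biomarker values, with coefficients that depend only on partial risk-scores. Two pools can therefore measure this term for the entire cohort. Only a remainder of order $\tau^2$ is left to sampling, and we show that no adaptive design improves on the resulting rate. We then obtain sharp constants for exact assays, small $\tau$ and large cohorts, and a local lower bound that does not require normality.

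Several tools are borrowed. Taylor expansion of a rank criterion in its coefficients is familiar from Sherman (1993). The designs attaining the sharp constants use the random sign sketch of Alon *and others* (1999). Limits of adaptive linear measurement were studied for sparse signals by Arias-Castro *and others* (2013), and for the scale of an isotropic normal vector by Lee and Wadhwa (2026); here we need a sharp bound for indefinite quadratic forms. The local bound combines the cube-slicing theorem of Ball (1989) with an inequality of Hadar *and others* (2019).

Section 2 gives the model, the estimator and the three theorems. Section 3 evaluates the constants in a binormal model, and Section 4 discusses limitations. Complete proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 *Cohort, assays and designs*

The cohort consists of independent samples of $N_1$ cases and $N_0$ controls. We index the groups by $d=1,0$ and put $N=\min(N_0,N_1)$. The partial risk-score $T$ is observed for everyone. The full score is $S=T+\tau W$, where $W$ is the biomarker reading and $\tau\in(0,1]$ is pre-specified. The target is
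$$\Delta=P(S_1>S_0)-P(T_1>T_0).$$
Adding the cohort Mann–Whitney statistic of $T$ to an estimate of $\Delta$ gives an estimate of the full AUC.

Let $W_i^*$ be the concentration in specimen $i$. A *pool* is a vector of volumes $a_i\ge0$ with sum one. Its assay returns $\sum_i a_iW_i^*+\sigma\xi$, where $\xi$ is a fresh standard normal variable and $\sigma\in[0,1]$. The risk model uses the reading of an individual specimen, $W=W^*+\sigma\xi$.

A *design* performs at most $n$ assays. Each pool may depend on disease status, partial scores, external randomization and earlier readings. A design is *single-batch* if it does not use earlier readings. It is a *subsampling* design if every pool contains one specimen; this includes two-phase and multiwave sampling. We write $R_{\rm ad}$, $R_{\rm sb}$ and $R_{\rm sub}$ for the minimax risk $\inf\sup_P E(\hat\Delta-\Delta)^2$. The infimum is over all estimators and over all designs, single-batch designs and subsampling designs, respectively.

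Let $\mathcal P(M)$ be the class of laws for which, in each group, $T$ has a conditional density $p_d(t\mid w)$ given $W=w$ that is three times continuously differentiable in $t$, with
$$E_d\big[(1+|W|)^8B_d(W)\big]\le M,\qquad B_d(w)=1+\max_{0\le j\le3}\sup_t|\partial_t^jp_d(t\mid w)|. \tag{2.1}$$
The biomarker may depend on $T$, and the risk model need not be correct. The density of $T$ in group $d$ is denoted by $f_d$.

### 2.2 *Pooling on partial risk-scores*

For a case-control pair put $u=T_1-T_0$ and $\omega=W_1-W_0$. Let $q$ be the conditional density of $u$ given $(W_1,W_0)$. Since $\Delta=E\int_{-\tau\omega}^0q$, Taylor's formula gives
$$\Delta=\tau E[\omega q(0)]-\tau^2E\Big[\omega^2\int_0^1(1-s)\,q'(-s\tau\omega)\,ds\Big]. \tag{2.2}$$

Fix a smooth symmetric density $K$ supported in $[-1,1]$. Put $K_h(u)=K(u/h)/h$, $h_0=N^{-1/4}$, $h=n^{-2/7}$ and $m=\lfloor n/4\rfloor$. For a function $\psi$ of a case-control pair, let $U_\psi(I,J)$ be its average over cases in $I$ and controls in $J$. The hybrid design has two parts.

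1. Pool all cases, giving case $i$ a volume proportional to $\sum_jK_{h_0}(T_{1i}-T_{0j})$. Pool all controls in the symmetric way. Assay each pool $m$ times, and let $\bar W_1,\bar W_0$ be the mean readings.
2. Assay individually a random set $J_1$ of $m$ cases and a random set $J_0$ of $m$ controls.

With $\Lambda=(N_1N_0)^{-1}\sum_{i,j}K_{h_0}(T_{1i}-T_{0j})$, define
$$\hat\Delta_H=\tau\Lambda(\bar W_1-\bar W_0)+\tau^2U_\kappa(J_1,J_0),\qquad \kappa=\omega^2\int_0^1(1-s)K_h'(u+s\tau\omega)\,ds. \tag{2.3}$$
The first term is zero if $\Lambda=0$.

**THEOREM 2.1** *There is a universal $M_0$ such that, over $\mathcal P(M)$ with $M\ge M_0$, and for all $\tau\in(0,1]$, $\sigma\in[0,1]$ and $4\le n\le N$,*
$$R_{\rm sub}\asymp\frac{\tau^2}{n},\qquad R_{\rm ad}\asymp R_{\rm sb}\asymp\frac{\tau^2}{N}+\frac{\tau^2\sigma^2}{n}+\frac{\tau^4}{n}. \tag{2.4}$$
*The implied constants depend only on $M$. The estimator $\hat\Delta_H$ attains the second rate.*

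The three terms in (2.4) come from the finite cohort, assay error and the curvature of the AUC. Pooling reaches the order of accuracy of the fully assayed cohort exactly when $n\gtrsim N(\sigma^2+\tau^2)$, whereas subsampling needs $n\gtrsim N$.

Suppose that $\Delta$ is of order $\tau^2$, as in Section 3, and that assays are exact and the cohort is large enough. Relative error $\epsilon$ then costs of order $\epsilon^{-2}$ assays with pooling, however weak the biomarker. With subsampling it costs of order $(\tau\epsilon)^{-2}$.

### 2.3 *Sharp constants*

Fix densities $f_0,f_1$ and variance functions $v_0,v_1$, all bounded with three bounded continuous derivatives, and with $v_d$ bounded away from zero. Let $\mathcal P(M;f,v)$ consist of the laws in $\mathcal P(M)$ with these partial-score densities and with $\mathrm{Var}_d(W\mid T)\le v_d(T)$. Define
$$c_1=\tfrac12f_0',\qquad c_0=-\tfrac12f_1',\qquad A_\pm=\sum_{d=0,1}\int c_d^\pm\,v_d\,f_d,$$
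where $c^+$ and $c^-$ are the positive and negative parts of $c$.

**THEOREM 2.2** *Let $\sigma=0$, and let $n\to\infty$, $\tau\to0$ and $N\tau^2/n\to\infty$. Put*
$$\mathcal V_{\rm ad}=2(A_+^2+A_-^2),\qquad \mathcal V_{\rm sb}=2(A_++A_-)^2.$$
*For $*\in\{{\rm ad},{\rm sb}\}$, every $\epsilon>0$ and all sufficiently large fixed $M$, the minimax risks over $\mathcal P(M;f,v)$ satisfy*
$$\mathcal V_*-\epsilon\le\liminf\frac{nR_*}{\tau^4}\le\limsup\frac{nR_*}{\tau^4}\le\mathcal V_*.$$
*The constant $\mathcal V_{\rm ad}$ is attained by one batch followed by a single assay, without knowledge of $f$, $v$ or $M$.*

No relation between $n$ and $\tau$ is required, and the biomarker need not be normal.

The gain from adaptivity has a simple source. Once the linear terms have been measured, what remains is a difference of two sums of squares. Random pools compress it to $|a|^2-|b|^2$, where $a$ and $b$ are vectors of linear forms in the biomarker values. A single batch divides its assays between $a$ and $b$. An adaptive design spends them all on $a+b$, and then measures
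$$(a+b)^\top(a-b)=|a|^2-|b|^2$$
with one more assay. The lower bound shows that further rounds cannot improve the constant.

The lower bounds of Theorems 2.1 and 2.2 persist if designs may use other phase-I covariates. Those covariates can be taken independent of the biomarker given $T$ and disease status.

### 2.4 *A local bound for arbitrary coding*

The preceding lower bounds use normal laws. This leaves open whether pools could exploit a bounded or skewed biomarker, or help equally with a transformed one. The next result addresses both questions.

**THEOREM 2.3** *Let $\sigma=0$ and $S=T+\tau g(W)$, with $g$ measurable. Let $P$ be any law, and put $F(s)=P(S_0<s)$. Suppose that among cases the law of $(T,W)$ is at least $\alpha\chi(t)k(w)\,dt\,dw$, where $\alpha\in(0,1)$, $\chi$ is a density, and $k$ is the symmetric triangular density on $[w_0-4a,w_0+4a]$. With $V$ symmetric triangular on $[w_0-2a,w_0+2a]$, put*
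$$D=\frac\alpha4\int\chi(t)\,E\big[F\{t+\tau g(V+2a)\}-2F\{t+\tau g(V)\}+F\{t+\tau g(V-2a)\}\big]dt.$$
*For each $n$ there is a law $P'$ with $|dP'/dP-1|\le n^{-1/2}$, with the same laws of $T$ and the same conditional means of $W$, such that*
$$\max_{Q\in\{P,P'\}}E_Q\{\hat\Delta-\Delta(Q)\}^2\ge cD^2/n$$
*for every cohort size, every adaptive design with $n$ assays and every estimator. Here $c>0$ is universal.*

Suppose that $P\in\mathcal P(M)$ and that the case density is bounded below on a rectangle $I\times J$. As $\tau\to0$, the theorem has two consequences.

- For $g(w)=w$, the bound is of order $\tau^4/n$ unless $f_0$ is constant on $I$. The last term of (2.4) is thus unavoidable near every such law.
- If $g$ is bounded but not almost everywhere affine on $J$, and $f_0$ does not vanish identically on $I$, the bound is of order $\tau^2/n$. This is the subsampling order in (2.4). Examples are a logarithm and a step at a quartile.

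Some continuity condition is necessary. If $W$ has a known finite support, one exact assay with generic volumes identifies every value in the cohort.

## 3. Efficiency in a Binormal Model

Let $T_d\sim N(d,1)$ and $W_d\sim N(\tau d,1)$ be independent, so that $S$ is the log likelihood ratio up to a constant. The partial score has AUC 0.76, and
$$\Delta=\Phi\big(\sqrt{(1+\tau^2)/2}\big)-\Phi(1/\sqrt2)\approx0.110\,\tau^2.$$
The product $f_0f_1$ is $0.2197$ times the $N(1/2,1/2)$ density, which gives $A_+=0.0219$ and $A_-=0.1318$.

Table 1 lists leading terms in the regime of Theorem 2.2. Its first row is the lower bound $4\tau^2(\int f_0f_1)^2$ from Section S2. In the second row each pool is assayed once and $m\sim n/2$. The projection of $\kappa$ on a case tends to $f_0'(T)(W^2+1)/2$, which has variance 0.0318, and the controls contribute equally.

Table 1. *Leading term of $n$ times the mean squared error, with exact assays.*

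| Design | Leading term | Ratio of first row to this row at $\tau=0.3$ |
|---|---|---|
| Subsampling, minimax lower bound | $0.193\,\tau^2$ | 1 |
| Two pools and a random subsample | $0.127\,\tau^4$ | 17 |
| Minimax single-batch design | $0.047\,\tau^4$ | 45 |
| Minimax adaptive design | $0.036\,\tau^4$ | 60 |

The value $\tau=0.3$ corresponds to $\Delta\approx0.01$. The last column compares asymptotic terms only. It omits cohort error, assay error and smoothing error, each of which can matter in a real study.

## 4. Discussion

The partial risk-score was introduced to make better use of subjects who were not assayed. It also tells the laboratory how to mix their specimens. For a weak, linearly coded and precisely assayed biomarker, this changes the order of the error, and Theorem 2.1 shows that no design improves that order further. Theorem 2.3 identifies a cost of the common practice of coding biomarkers by quartiles, which forfeits this improvement in order.

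The assay model is idealized. We assume linear mixing, exact volumes, an error that does not grow with pool size, and no limit on aliquots. The hybrid design puts each specimen in one pool and at most one individual assay. The designs of Theorem 2.2 use many overlapping pools and serve mainly as benchmarks. We have not studied bandwidth choice or finite-sample performance, and we do not determine the sharp constants for fixed $\tau$ or for $\sigma>0$.

# Supplementary Materials

In Sections S1–S3, $C$ denotes constants that depend only on $M$ and the fixed kernel $K$. In Section S4 it is universal.

## S1. Upper bounds in Theorem 2.1

Define the pair functions $\lambda=\omega K_{h_0}(u)$ and $\kappa^\circ=\frac12\omega^2K_h'(u)$.

**Step 1: bias.** We have $q(u)=\int p_1(u+t\mid W_1)p_0(t\mid W_0)\,dt$. Hence $q$ and its first three derivatives are bounded by $B_1(W_1)$. Integration by parts gives
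$$E\kappa=-E\Big[\omega^2\int_0^1(1-s)(K_h*q')(-s\tau\omega)\,ds\Big],$$
and $E\lambda=E[\omega(K_{h_0}*q)(0)]$. Since $K$ is symmetric, (2.1) and (2.2) imply
$$|\tau E\lambda+\tau^2E\kappa-\Delta|\le C(\tau h_0^2+\tau^2h^2). \tag{S1}$$
The square of this bound is $O(\tau^2/N+\tau^4n^{-8/7})$.

**Step 2: variances.** Boundedness of $q$ gives $E\lambda^2\le C/h_0$ and $E\kappa^2+E(\kappa^\circ)^2\le C/h^3$.

Write $\psi_d$ for the conditional expectation of $\psi$ given the member of the pair from group $d$. Then
$$\kappa_1(t,w)=E\Big[(w-W_0)^2\int_0^1(1-s)\,\{K_h*p_0'(\cdot\mid W_0)\}\{t+s\tau(w-W_0)\}\,ds\Big].$$
The same formula with $\tau=0$ gives $\kappa_1^\circ$, and the formulas for $d=0$ are analogous. By (2.1),
$$|\lambda_d|+|\kappa_d|+|\kappa^\circ_d|\le C(1+|w|)^2,\qquad|\kappa_d-\kappa_d^\circ|\le C\tau(1+|w|)^3. \tag{S2}$$
Hoeffding's decomposition gives
$$\mathrm{Var}\,U_\psi(I,J)\le\frac{E\psi_1^2}{|I|}+\frac{E\psi_0^2}{|J|}+\frac{E\psi^2}{|I||J|}.$$
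Thus $\mathrm{Var}\,U_\kappa(J_1,J_0)\le C/n$. Give every subject a hypothetical individual reading, and let $U_\lambda$ be the average of $\lambda$ over the whole cohort. The same inequality gives $\mathrm{Var}\,U_\lambda\le C/N$ and $E\Lambda^2\le C$.

**Step 3: the pools.** By the choice of volumes,
$$\Lambda(\bar W_1-\bar W_0)=E[U_\lambda\mid\text{all }T_i,W_i^*]+\sigma\Lambda(\bar\xi_1-\bar\xi_0),$$
where $\bar\xi_d$ is the average of $m$ assay errors. The left side therefore has mean $E\lambda$ and variance at most $C(1/N+\sigma^2/n)$. With (S1), this proves the bound for $\hat\Delta_H$.

For subsampling, replace the first term of (2.3) by $\tau U_\lambda(J_1,J_0)$, using bandwidth $h$ in place of $h_0$. Steps 1 and 2 give a mean squared error of at most $C\tau^2/n$. ∎

## S2. Lower bounds in Theorems 2.1 and 2.2

**LEMMA S1** *Let $\varepsilon$ be a standard normal vector. Let $Q$ be a symmetric matrix with eigenvalues in $[-\beta_-,\beta_+]$, where $\beta_\pm\ge0$. If $\mathcal F$ is generated by $n$ adaptively chosen linear forms in $\varepsilon$, then*
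$$\mathrm{Var}\,E[\varepsilon^\top Q\varepsilon\mid\mathcal F]\le2n(\beta_+^2+\beta_-^2).$$
*For forms fixed in advance, the bound is $2n\max(\beta_+,\beta_-)^2$.*

*Proof.* We may assume that $n$ is at most the dimension. Apply Gram–Schmidt, replacing any redundant form by a new one, which only enlarges $\mathcal F$. The observations become $y_k=e_k^\top\varepsilon$, where the $e_k$ are orthonormal and $e_k$ is measurable with respect to $\mathcal F_{k-1}=\sigma(y_1,\dots,y_{k-1})$.

By induction, the $y_k$ are independent standard normal variables, and
$$\varepsilon\mid\mathcal F_k\sim N\Big(m_k,\ I-\sum_{j\le k}e_je_j^\top\Big),\qquad m_k=\sum_{j\le k}y_je_j.$$
Put $x_k=e_k^\top Qe_k$. The martingale $E[\varepsilon^\top Q\varepsilon\mid\mathcal F_k]$ has increments $x_k(y_k^2-1)+2y_ke_k^\top Qm_{k-1}$. Its final variance is
$$\sum_k\big\{2Ex_k^2+4E(e_k^\top Qm_{k-1})^2\big\}.$$

Introduce the vector martingale $Z_k=\sum_{j\le k}y_j(Qe_j-x_je_j)$. By orthogonality,
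$$e_k^\top Qm_{k-1}=e_k^\top Z_{k-1}=E[e_k^\top Z_n\mid\mathcal F_{k-1}].$$
The inequalities of Jensen and Bessel give
$$\sum_kE(e_k^\top Qm_{k-1})^2\le E|Z_n|^2=\sum_kE\big(|Qe_k|^2-x_k^2\big).$$
The variance is thus at most $\sum_kE(4|Qe_k|^2-2x_k^2)$. Since $(\beta_+I-Q)(Q+\beta_-I)$ is positive semidefinite,
$$4|Qe_k|^2-2x_k^2\le4(\beta_+-\beta_-)x_k-2x_k^2+4\beta_+\beta_-\le2(\beta_+^2+\beta_-^2).$$

For fixed forms the variance is $2\sum_{j,k}(e_j^\top Qe_k)^2\le2n\|Q\|^2$. ∎

**Step 1: the van Trees inequality.** Consider a smooth submodel indexed by $|\theta|\le\rho$. Suppose that $\Delta'(\theta)$ has constant sign, that $|\Delta'|\ge D_0$, and that the observed data have Fisher information at most $\mathcal I$. The van Trees inequality with a squared-cosine prior (Gill and Levit, 1995) gives
$$\sup_\theta E_\theta(\hat\Delta-\Delta)^2\ge\frac{D_0^2}{\mathcal I+\pi^2/\rho^2}. \tag{S3}$$
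In each application below, the observed data are a function of data from a smooth normal family. The observed score is the conditional expectation of the score in that family, so revealing more data can only increase the information. We may truncate $\hat\Delta$ to $[-1,1]$, which justifies differentiation under the integral sign.

**Step 2: Theorem 2.1.** Let $T_d\sim N(d,1)$ and $W_d^*\sim N(\mu_d,s_d^2)$ be independent. Then
$$\Delta=\Phi\bigg(\frac{1+\tau(\mu_1-\mu_0)}{\sqrt{2+\tau^2(s_0^2+s_1^2+2\sigma^2)}}\bigg)-\Phi(1/\sqrt2).$$
All the laws used below lie in $\mathcal P(M_0)$ for a universal $M_0$. We take $\rho=1$.

First let $s_d=1$. Give the smaller group mean $\theta$ and the other group mean zero. Then $|\Delta'|\ge c\tau$, and the information satisfies three bounds.

- It is at most $N$, as is seen by revealing all concentrations.
- It is at most $n/\sigma^2$ if $\sigma>0$. Reveal instead all the centred concentrations $W_i^*-\mu_{d_i}$, whose law is free of $\theta$. Given these and the past, each reading is normal with variance $\sigma^2$, and its mean has $\theta$-derivative in $[0,1]$.
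- It is at most $n$ for a subsampling design. Reveal the concentration of each assayed specimen. Each new specimen contributes information at most one.

By (S3), these give lower bounds of order $\tau^2/N$, $\tau^2\sigma^2/n$ and, for subsampling, $\tau^2/n$.

The third bound also holds when $\mu_1=-\mu_0=\theta$. In that submodel $\Delta'=\tau\{2\int f_0f_1+o(1)\}$ as $\tau\to0$, which gives the first row of Table 1.

Next let $\mu_d=0$, $s_0^2=1$ and $s_1^2=e^\theta$. Then $|\Delta'|\ge c\tau^2$. Reveal the assay errors, and condition on them, the partial scores and the randomization. The assays become linear forms in the standardized concentrations $\varepsilon_i$. The complete-data score is $\frac12\sum_{\rm cases}(\varepsilon_i^2-1)$. Lemma S1 bounds the information by $n/2$, and (S3) gives a bound of order $\tau^4/n$. This completes the proof of Theorem 2.1. ∎

**Step 3: Theorem 2.2.** We may assume $A_++A_->0$. Let $b_d$ be functions with values in $[-\beta_-,\beta_+]$ and three bounded continuous derivatives. For $|\theta|\le\rho\le1$, let $T_d\sim f_d$ and
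$$W_d\mid T_d\sim N\{0,v_{d\theta}(T_d)\},\qquad v_{d\theta}=v_d\exp\{\theta b_d-\rho\max(\beta_+,\beta_-)\}\le v_d.$$
The joint density and its first three $t$-derivatives are bounded by a multiple of $e^{-cw^2}$. These laws therefore lie in $\mathcal P(M;f,v)$ once $M$ is large enough, depending on $f$, $v$ and $b$.

The complete-data score is $\frac12\sum_ib_{d_i}(T_i)(\varepsilon_i^2-1)$. By Lemma S1, the information is at most $n(\beta_+^2+\beta_-^2)/2$. For a single batch it is at most $n\max(\beta_+,\beta_-)^2/2$.

Let $r_d(s)=E\,p_d(s-\tau W\mid W)$ be the density of $S_d$. For a standard normal $\varepsilon$ we have $\partial_vEF(t+\sqrt v\,\varepsilon)=\frac12EF''(t+\sqrt v\,\varepsilon)$. Applying this to each group in turn, with $F$ the distribution function of the other group's score, gives
$$\Delta'(\theta)=\frac{\tau^2}2\Big\{E[(v_{1\theta}b_1)(T_1)\,r_0'(S_1)]-E[(v_{0\theta}b_0)(T_0)\,r_1'(S_0)]\Big\}.$$
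By (2.1), $|r_d'(t+\tau w)-f_d'(t)|\le C\tau(1+|w|)$. Hence, uniformly in $\theta$,
$$\tau^{-2}\Delta'(\theta)=\sum_d\int c_d\,b_d\,v_{d\theta}\,f_d+O(\tau).$$

Choose $b_d$ close in $L^1(f_d)$ to $\beta_+1\{c_d>0\}-\beta_-1\{c_d<0\}$, and choose $\rho$ small. The sum is then arbitrarily close to $\beta_+A_++\beta_-A_-$. Apply (S3) with $\beta_\pm=A_\pm$ for adaptive designs and with $\beta_\pm=1$ for single-batch designs. This gives the two lower bounds. ∎

## S3. Upper bounds in Theorem 2.2

Here $\sigma=0$, and all $o(\cdot)$ terms are uniform over $\mathcal P(M;f,v)$. We spend one assay on an equal-volume pool of the cohort. Any linear form $\sum_ia_iW_i$ can then be measured with one assay, by adding a constant to the $a_i$ to make them positive and normalizing. We also assay each of the two pools in (2.3) once, which gives $U_\lambda$ exactly.

**Step 1: reduction to a quadratic form.** Redefine $m=\lceil(\tau+n^{-1/21})n\rceil$, so that $m=o(n)$. Assay random sets $J_1,J_0$ of size $m$ individually. Let $I_d$ be the rest of group $d$; eventually $|I_d|\ge N/2\ge m$. Put
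$$\Gamma=U_\kappa(J_1,J_0)-2U_{\kappa^\circ}(J_1,J_0)+U_{\kappa^\circ}(I_1,J_0)+U_{\kappa^\circ}(J_1,I_0).$$
Then $E\Gamma=E\kappa$. In Hoeffding's decomposition of $\Gamma$, the linear term for $J_d$ is the centred average of $\kappa_d-\kappa_d^\circ$. By (S2),
$$\mathrm{Var}\,\Gamma\le C\Big(\frac{\tau^2}m+\frac1N+\frac1{m^2h^3}\Big)=o(1/n).$$
With (S1) and $N\tau^2/n\to\infty$, this gives
$$E(\tau U_\lambda+\tau^2\Gamma-\Delta)^2=o(\tau^4/n). \tag{S4}$$

Expand $\omega^2$ in the last two terms of $\Gamma$. The cross products need one linear form for each member of $J_0\cup J_1$. For $j\in J_0$ this form is $\sum_{i\in I_1}K_h'(T_i-T_j)W_i$. These $2m$ forms depend only on partial scores. Once they are measured, the only unknown part of $\Gamma$ is
$$\sum_{i\in I_0\cup I_1}\gamma_iW_i^2,\qquad\gamma_i=\hat c_d(T_i)/|I_d|\quad(i\in I_d),$$
where
$$\hat c_1(t)=\frac1{2m}\sum_{j\in J_0}K_h'(t-T_j),\qquad\hat c_0(t)=\frac1{2m}\sum_{j\in J_1}K_h'(T_j-t).$$
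The usual kernel bias and variance bounds give
$$\sup_tE\{\hat c_d(t)-c_d(t)\}^2\le C\{h^4+(mh^3)^{-1}\}\to0. \tag{S5}$$
Write the unknown part as $|z_+|^2-|z_-|^2$, where $z_\pm=\{(\gamma_i^\pm)^{1/2}W_i\}_i$.

**Step 2: centring within categories of the partial score.** Cut $[-n^{1/4},n^{1/4}]$ into $O(\sqrt n)$ intervals of length at most $n^{-1/4}$. Consider pairs of functions $(\nu_0,\nu_1)$ that are constant on these intervals and zero outside them. For each sign, the vectors $\{(\gamma_i^\pm)^{1/2}\nu_{d_i}(T_i)\}_i$ form a subspace of dimension $O(\sqrt n)$.

Measure the orthogonal projection of $z_\pm$ on its subspace, and let $x_\pm$ be the residual. It remains to estimate $|x_+|^2-|x_-|^2$. Each coordinate of $x_\pm$ is a linear form in the $W_i$ whose coefficients are known before any assay. We claim that
$$E|x_\pm|^4\le A_\pm^2+o(1). \tag{S6}$$

Let $\mu_d(t)=E_d(W\mid T=t)$. Both $f_d$ and $\mu_df_d=E[Wp_d(\cdot\mid W)]$ are bounded by $M$ and are $M$-Lipschitz. Fix $\eta\in(0,1)$. For large $n$, we have $f_d\ge\eta/2$ on every interval that meets $\{f_d\ge\eta\}$, so $\mu_d$ is $C\eta^{-2}$-Lipschitz there. Let $\nu_d$ equal the midpoint value of $\mu_d$ on such intervals and zero elsewhere. By Cauchy–Schwarz,
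$$E_d(\nu_d-\mu_d)^4\le C\eta^{-8}n^{-1}+\big[M\,P_d\{f_d(T)<\eta\text{ or }|T|>n^{1/4}\}\big]^{1/2}.$$
Letting $\eta\to0$ slowly, we obtain $\|\nu_d-\mu_d\|_4=o(1)$.

By the minimizing property of projections,
$$|x_\pm|^2\le\sum_d\frac1{|I_d|}\sum_{i\in I_d}\hat c_d^\pm(T_i)\{W_i-\nu_d(T_i)\}^2.$$
Replacing $\hat c_d$ by $c_d$ changes the right side by $o(1)$ in $L^2$. This follows from Minkowski's inequality, (S5), and the independence of $\hat c_d$ from the subjects in $I_d$. Replacing $\nu_d$ by $\mu_d$ also changes it by $o(1)$ in $L^2$, by Hölder's inequality. The resulting sum has mean at most $A_\pm$ and variance $O(1/N)$. This proves (S6).

**Step 3: the sketch and the final assay.** So far we have used $O(m+\sqrt n)$ assays. Thus $k+1$ remain, with $k\sim n$.

Let $G_+$ and $G_-$ be matrices with $k$ rows and independent random sign entries. Include the $k$ forms $y=G_+x_++G_-x_-$ in the first batch. Once $y$ is known, the quantity
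$$k^{-1}y^\top(G_+x_+-G_-x_-)=k^{-1}\big(|G_+x_+|^2-|G_-x_-|^2\big)$$
is a single linear form in the $W_i$. Measure it with the last assay.

For a random sign vector $s$, the variable $(s^\top x)^2$ has mean $|x|^2$ and variance at most $2|x|^4$. Given the cohort and the sets $J_d$, the last measurement is therefore unbiased for $|x_+|^2-|x_-|^2$, with variance at most $2(|x_+|^4+|x_-|^4)/k$.

Substitute it into $\Gamma$ to obtain $\hat\Gamma$, and put $\hat\Delta=\tau U_\lambda+\tau^2\hat\Gamma$. By (S4) and (S6),
$$E(\hat\Delta-\Delta)^2\le\{2(A_+^2+A_-^2)+o(1)\}\,\tau^4/n.$$

For a single batch, measure $G_+x_+$ and $G_-x_-$ separately, dividing the $k$ rows in proportion to $A_\pm+\epsilon$. Estimate $|x_\pm|^2$ by the mean square of the corresponding measurements. The limiting constant is at most $2(A_++A_-+2\epsilon)^2$, and $\epsilon>0$ is arbitrary. ∎

## S4. Proof of Theorem 2.3

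The following lemma is a version of inequality (10) of Hadar *and others* (2019), who obtain the constant one for interactive protocols. We include a proof along their lines, in the form needed for real-valued observations. We write $I$ for mutual information and KL for Kullback–Leibler divergence.

**LEMMA S2** *Let $(X_j,Y_j)$, $j\le p$, be independent pairs of signs with probabilities $(1+\theta xy)/4$, where $0\le\theta\le1/2$. Suppose that, given $(X,Y)=(x,y)$, an observation $\Pi$ has a density of the form $a(\pi,x)b(\pi,y)$, free of $\theta$. Then*
$$\mathrm{KL}(P_\theta^\Pi\,\|\,P_0^\Pi)\le C\theta^2I_\theta(X,Y;\Pi).$$

*Proof.* All informations are computed under $\theta$. Put $O_j=(\Pi,X_{<j},Y_{>j})$. Under $P_0$, the vectors $X$ and $Y$ are independent given $\Pi$. The chain rule therefore gives
$$\mathrm{KL}(P_\theta^\Pi\|P_0^\Pi)\le I(X;Y)-I(X;Y\mid\Pi)\le\sum_j\{I(X_j;Y_j)-I(X_j;Y_j\mid O_j)\}.$$

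In the conditional law of $(X_j,Y_j)$ given $O_j$, the sums over $x_{>j}$ and over $y_{<j}$ factorize. That law is thus proportional to $(1+s_jx)(1+t_jy)(1+\theta xy)$, for some $s_j,t_j\in[-1,1]$ depending on $O_j$. Let $\iota(\theta,s,t)$ be the mutual information of such a law.

For $|\theta|,|s|,|t|\le1/2$, the function $\iota$ is smooth, non-negative and zero at $\theta=0$. It is therefore $\theta^2$ times a smooth function. It is also even in $(s,t)$. Hence
$$\iota(\theta,0,0)-\iota(\theta,s,t)\le C\theta^2(s^2+t^2).$$
This bound extends to all $s,t\in[-1,1]$, because $\iota\ge0$ and $\iota(\theta,0,0)\le\theta^2$.

Next,
$$\big|E(X_j\mid O_j,Y_j)-E(X_j\mid Y_j)\big|=\frac{|s_j|(1-\theta^2)}{1+s_j\theta Y_j}\ge\frac{|s_j|}2.$$
Pinsker's inequality and the independence of the pairs give
$$Es_j^2\le8I(X_j;O_j\mid Y_j)\le8I(X_j;\Pi\mid X_{<j},Y).$$
Summing over $j$ yields $\sum_jEs_j^2\le8I(X,Y;\Pi)$. The same holds for the $t_j$, with the order of the indices reversed. ∎

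**Step 1: the alternative law.** Define $P_\theta$ by leaving the controls unchanged and marking each case independently with probability $\alpha$. A marked case has $T\sim\chi$ and, independently,
$$W=w_0+a(H+H'),\qquad H=X+G,\qquad H'=Y+G'.$$
Here $(X,Y)$ is a pair of signs as in Lemma S2, and $G,G'$ are independent and uniform on $[-1,1]$. An unmarked case is drawn from the normalized remainder of the case law under $P$.

At $\theta=0$ a marked $W$ has density $k$, so $P_0=P$. Also $|dP_\theta/dP-1|\le\theta$, and neither the law of $T$ nor $E(W\mid T)$ depends on $\theta$. The sum $X+Y$ equals $-2,0,2$ with probabilities $(1+\theta)/4$, $(1-\theta)/2$, $(1+\theta)/4$. Hence
$$\Delta(P_\theta)-\Delta(P)=\theta D.$$

Reveal the marks, all partial scores, all unmarked biomarker values and the randomization. Their law is free of $\theta$, and we condition on them. Suppose that $p\ge1$ cases are marked, and now let $X,Y,G,G',H,H'$ denote the corresponding vectors in $\mathbb R^p$.

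Each assay amounts to a linear form in $H+H'$. Reveal its values on $H$ and on $H'$ separately. As in Lemma S1, we may take the forms to be $r=\min(n,p)$ adaptively chosen orthonormal rows of a matrix $L$. The observation is $\Pi=(LH,LH')\in\mathbb R^{2r}$.

**Step 2: the density of the observation.** For fixed $L$, the density of $LG$ is
$$\varphi_L(z)=2^{-p}\,\mathrm{vol}_{p-r}\{x\in[-1,1]^p:Lx=z\}.$$
It is even, and it is log-concave by the Brunn–Minkowski inequality, so its maximum is at zero. Ball (1989) proved that a central section of codimension $r$ of a cube of unit side has volume at most $2^{r/2}$. Thus $\varphi_L\le2^{-r/2}\le1$.

Apply Fubini's theorem one pair of observed coordinates at a time, noting that each row of $L$ is fixed once the earlier coordinates are fixed. Given $(X,Y)=(x,y)$, the density of $\Pi$ at $(z,z')$ is then
$$\varphi_L(z-Lx)\,\varphi_L(z'-Ly), \tag{S7}$$
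where $L=L(z,z')$ is the matrix that the design uses along $(z,z')$. This has the product form required by Lemma S2, and it is at most one.

**Step 3: each assay carries bounded information on average.** Fix $L$. If $Z$ has independent centred coordinates in $[-1,1]$, then
$$Ee^{|LZ|^2/4}\le2^{r/2}. \tag{S8}$$
To see this, write $e^{|z|^2/4}=Ee^{z^\top\zeta/\sqrt2}$ with $\zeta$ standard normal in $\mathbb R^r$, and apply Hoeffding's lemma.

Log-concavity and $\varphi_L\le1$ give $\varphi_L\{(z+s)/2\}\ge\varphi_L(z)^{1/2}\varphi_L(s)$. By (S8) and Jensen's inequality,
$$2^{r/2}\ge2^{-r}\int e^{|z+s|^2/16}\varphi_L\{(z+s)/2\}\,ds\ge2^{-r}\varphi_L(z)^{1/2}e^{|z|^2/16}.$$
Hence $\varphi_L(z)\le8^re^{-|z|^2/8}$ for every $L$.

Now average (S7) over $(X,Y)$ at a fixed point $(z,z')$, so that $L$ is fixed. Use $|z-x|^2\ge|z|^2/2-|x|^2$, Cauchy–Schwarz and (S8). The marginal density of $\Pi$ is at most
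$$(64\sqrt2)^r\,e^{-(|z|^2+|z'|^2)/16}.$$
It follows that $Ee^{|\Pi|^2/32}\le(64\sqrt2\cdot32\pi)^r$.

Mutual information is at most the mean divergence of the conditional law of $\Pi$ from any fixed law. Take that law to be $N(0,16I_{2r})$. Since (S7) is at most one, Jensen's inequality gives
$$I_\theta(X,Y;\Pi)\le r\log(32\pi)+E|\Pi|^2/32\le14r\le14n.$$

**Step 4: conclusion.** By Lemma S2, the observed data have divergence at most $C\theta^2n$ between $P_\theta$ and $P$. This remains true after averaging over the revealed quantities; the divergence is zero when $p=0$.

Take $P'=P_\theta$ with $\theta=c'/\sqrt n$, where the universal constant $c'\le1/2$ makes the divergence at most $1/2$. The total variation distance is then at most $1/2$. Le Cam's two-point inequality bounds the larger of the two mean squared errors below by $\theta^2D^2/8$. ∎

**Step 5: the two consequences stated in Section 2.4.** Any bounded density $\chi$ on $I$ and any triangular density supported in $J$ satisfy the hypothesis for some $\alpha>0$.

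For $g(w)=w$, we have $F''(s)=E\,p_0'(s-\tau W\mid W)\to f_0'(s)$ uniformly. Hence
$$D=\alpha a^2\tau^2\int\chi f_0'+o(\tau^2).$$
The integral is non-zero for some $\chi$ unless $f_0$ is constant on $I$.

For general $g$ bounded on $J$, dominated convergence gives $F'\to f_0$ uniformly. Hence
$$D=\frac{\alpha\tau}4\,E\{g(V+2a)-2g(V)+g(V-2a)\}\int\chi f_0+o(\tau).$$
Suppose that the expectation vanished for all admissible $(w_0,a)$. Dividing by $4a^2$ and letting $a\to0$ would give $g''=0$ in the sense of distributions on the interior of $J$. Then $g$ would be affine almost everywhere on $J$. ∎
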